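# On the Stability of Empirical Risk Minimization under the Replacement of Many Examples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rubinstein and Simma showed that on a finite hypothesis space with multiple risk minimizers, resampling one of $m$ training examples changes the output of Empirical Risk Minimization with probability of order $m^{-1/2}$. This paper determines the worst-case probability of a change when any number $k$ of the examples is resampled, for every countable space of at least two classifiers, with ties broken in a fixed order. Exactly four rates occur. Capped at one, they are $\sqrt{k/m}$ for finite spaces, $\sqrt{k\ln(ek)/m}$ for infinite spaces of finite Littlestone dimension, $\ln(ek)\sqrt{k/m}$ for all other spaces of finite VC-dimension, and a constant for the rest. We also find the optimal dependence on cardinality and dimension, and extend the two-sided theorem of Rubinstein and Simma to all $k$.

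## I. Introduction

The study of how a learning algorithm responds to small changes in its sample goes back to Devroye and Wagner [6]. For Empirical Risk Minimization (ERM) on a finite space, Kutin and Niyogi [10] proved that a unique risk minimizer makes a change of output exponentially unlikely when one example is resampled. Rubinstein and Simma [15] confirmed their conjecture about the remaining case: with several minimizers the rate is $\Theta(m^{-1/2})$. That theorem treats one replaced example, a finite space and a fixed distribution.

Two further results bear on larger perturbations. Caponnetto and Rakhlin [4] showed that over a Donsker class the $o(m^{-1/2})$-approximate empirical minimizers have vanishing $L_2$-diameter, so that altering $o(\sqrt m)$ examples, even adversarially, moves the output only slightly. Peres [14] showed that perturbing a random fraction $\epsilon$ of the votes changes a weighted majority with probability $O(\sqrt\epsilon)$, which corresponds to a choice between two hypotheses.

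We ask for the probability $\delta_{m,k}$ that the output of ERM changes *at all* when $k$ examples are resampled. Our main result, Theorem 6.2, gives its supremum over distributions for each space, up to factors depending only on the space.

| Hypothesis space | $\sup_D\delta_{m,k}$, capped at 1 | Vanishes if and only if |
|---|---|---|
| Finite | $\sqrt{k/m}$ | $k=o(m)$ |
| Infinite, finite Littlestone dimension | $\sqrt{k\ln(ek)/m}$ | $k=o(m/\ln m)$ |
| Infinite Littlestone dimension, finite VC-dimension | $\ln(ek)\sqrt{k/m}$ | $k=o(m/\ln^2m)$ |
| Infinite VC-dimension | $1$ | never |

Summing single-example bounds gives only $k/\sqrt m$, which says nothing beyond $k=\sqrt m$. Theorem 5.4 gives the minimax rates in $m$, $k$ and the dimension up to absolute constants, and Theorem 3.1 contains the theorem of [15] as its case $k=1$.

Replacement of many examples is what happens in $K$-fold cross-validation, where two training sets differ in a fraction $1/(K-1)$ of their examples. The table says how fast $K$ must grow for two given folds to return the same classifier under every distribution. It also shows that the Littlestone dimension, known to govern private and globally stable learning [1], [3], is visible in the behavior of ordinary ERM.

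## II. Preliminaries

Our notation is that of [15]. Examples $z=(x,y)\in\mathcal X\times\{-1,1\}$ are drawn i.i.d. from $D$. The hypothesis space $\mathcal H$ has at least two elements, and is countable so that no questions of measurability arise. The loss is $\ell(h,z)=\mathbf 1[h(x)\ne y]$, the risk is $\mathrm R_D(h)=\mathbb E\,\ell(h,Z)$, and $\mathcal H^\star$ is the set of risk minimizers. We write $L_s(h)$ for the number of errors of $h$ on a sequence $s$, and $s^i$ for $s$ without its $i$th entry. An ERM returns a minimizer $f_s$ of $L_s$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

*Definition 2.1:* Let $S=(Z_1,\ldots,Z_m)$ and $U=(U_1,\ldots,U_m)$ be independent samples, and obtain $S^{I,U}$ by replacing $Z_i$ with $U_i$ for $i\in I$. For $1\le k\le m$ put

$$\delta_{m,k}=\max_{|I|=k}\Pr\left(f_S\ne f_{S^{I,U}}\right),\qquad \delta^{\mathrm{CV}}_{m,k}=\max_{|I|=k}\Pr\left(\exists i\in I:\ \ell(f_S,U_i)\ne\ell(f_{S^{I,U}},U_i)\right).$$

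For $k=1$ these are the least $\delta$ for which the algorithm is, respectively, weakly $(0,\delta)$-hypothesis-stable and $(0,\delta)$-CV-stable in the sense of [10].

*Definition 2.2:* An ERM is *ordered* if it returns the first minimizer in a fixed enumeration of $\mathcal H$.

Distribution-free bounds need some restriction on ties. If two hypotheses differ only on a set of mass far below $1/m$, an ERM that breaks their tie by the parity of the labels can be unstable for every $k$. For a fixed distribution the following is known without such a restriction.

*Theorem 2.3 ([15, Theorem 3.2]):* Suppose $\mathcal H$ is finite, no two of its members agree almost surely, and $|\mathcal H^\star|>1$. Then for every ERM, $\delta^{\mathrm{CV}}_{m,1}$ is $O(m^{-1/2})$ and is not $o(m^{-1/2})$.

Let $\mathrm{Thr}_N\subseteq\{-1,1\}^N$ be the set of non-decreasing vectors, and $\mathrm{Sing}_N$ the set of vectors with at most one entry $1$. The *trace* of $\mathcal H$ on a sequence of inputs is the set of label vectors that $\mathcal H$ induces on it. We say that $\mathcal H$ *contains* $G$ if some trace includes $G$. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the optimal worst-case number of mistakes in online prediction of a member of $\mathcal H$. It lies between the VC-dimension and $\log_2|\mathcal H|$ [12].

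We use the following known facts. In (F1) and (F3), $d$ is the VC-dimension of $\mathcal H$, which is also that of its loss class.

**(F1)** [5] A trace on $k\ge d$ inputs has at most $(ek/d)^d$ elements. The variable $\sup_h|L_S(h)/m-\mathrm R_D(h)|$ has mean at most $C\sqrt{d/m}$, and exceeds its mean by $t$ with probability at most $e^{-2mt^2}$.

**(F2)** [11] There is an absolute constant $C_0$ with the following property. Let $\hat D$ be the empirical measure of $n$ examples, $0<\nu\le1$ and $t>0$. With probability at least $1-e^{-t}$, all sets $A$ in a given countable class of VC-dimension at most $d$ satisfy

$$|D(A)-\hat D(A)|\le\sqrt{\frac{C_0(d\ln(e/\nu)+t)}{n\nu}}\,\bigl(D(A)+\hat D(A)+\nu\bigr).$$

**(F3)** A *prediction rule* computes a classifier $h^{[n]}$ from $(x_1,h(x_1)),\ldots,(x_n,h(x_n))$. The one-inclusion rule [9] satisfies $\Pr(h^{[n]}(X_{n+1})\ne h(X_{n+1}))\le2d/(n+1)$ for every $h\in\mathcal H$ and all exchangeable $X_1,\ldots,X_{n+1}$. Littlestone's rule [12] has $h^{[n]}(x_{n+1})\ne h(x_{n+1})$ for at most $\mathrm{Ldim}(\mathcal H)$ values of $n$, on every sequence.

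**(F4)** $\mathrm{Ldim}(\mathcal H)=\infty$ if and only if $\mathcal H$ contains $\mathrm{Thr}_N$ for all $N$ ([16]; see [1, Theorem 3]). An infinite $\mathcal H$ contains, for each $N$, one of $\mathrm{Thr}_N$, $\mathrm{Sing}_N$ and $-\mathrm{Sing}_N$ [2].

**(F5)** A sum of $n$ i.i.d. non-constant $\{-1,0,1\}$-valued variables takes each value with probability $O(n^{-1/2})$, uniformly in the value. For simple random walk $W_n$ and its hitting time $\xi$ of $-1$, Stirling's formula and the reflection principle [8] give:

- $\Pr(W_n=0)\ge c/\sqrt{n+1}$ for even $n$;
- $\Pr(|W_n|\le t)\ge c\min\{1,t/\sqrt n\}$ for $t\ge1$;
- $\Pr(W_n\ge t)\ge ce^{-Ct^2/n}$ for $0\le t\le n/4$;
- $ct^{-1/2}\le\Pr(\xi\ge t)\le Ct^{-1/2}$ for $t\ge1$.

## III. Finite Classes under a Fixed Distribution

*Theorem 3.1:* Under the assumptions of Theorem 2.3 there are $c,C>0$, depending only on $\mathcal H$ and $D$, such that every ERM satisfies, for all $1\le k\le m$,

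$$c\sqrt{k/m}\le\delta^{\mathrm{CV}}_{m,k}\le\delta_{m,k}\le C\sqrt{k/m}.$$

*Proof:* Constants in this proof may depend on $\mathcal H$ and $D$. Fix $I$ and write $S'=S^{I,U}$. For $g,h\in\mathcal H$ let $Y=\ell(g,\cdot)-\ell(h,\cdot)$ and $\Delta_{gh}=\sum_{i\in I}(Y(U_i)-Y(Z_i))$. Let $\Delta$ be the value of $\Delta_{gh}$ at $(g,h)=(f_S,f_{S'})$. We claim that

$$\mathbb E\bigl[\Delta^j\,\mathbf 1[f_S\ne f_{S'}]\bigr]\le Ck^{j/2}\sqrt{k/m},\qquad j\in\{0,2\}.\tag{1}$$

Each $\Delta_{gh}$ is a sum of $k$ bounded, centered, independent terms, so $\mathbb E|\Delta_{gh}|^p\le Ck^{p/2}$ for $0\le p\le3$. This gives (1) when $k>m/2$.

Let $k\le m/2$ and $g\ne h$. The event $\{f_S=g,f_{S'}=h\}$ requires the sum of $Y$ to be non-positive on $S$ and non-negative on $S'$. If $Y$ is almost surely constant, the constant is nonzero and the event is null. Otherwise, given $(Z_i,U_i)_{i\in I}$, the event confines $\sum_{i\notin I}Y(Z_i)$ to at most $|\Delta_{gh}|+1$ values. By (F5) its conditional probability is at most $C(|\Delta_{gh}|+1)/\sqrt m$. Summing over pairs proves (1), and $j=0$ is the upper bound.

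Exchanging $Z_i$ with $U_i$ for all $i\in I$ shows that $\mathbb E\Delta=2\sum_{i\in I}\mathbb E[\mathrm R_D(f_S)-\ell(f_S,Z_i)]$. The average of this over $I$ is $2k\,\mathbb E[\mathrm R_D(f_S)-L_S(f_S)/m]$. For distinct $h_1,h_2\in\mathcal H^\star$,

$$\mathbb E L_S(f_S)\le m\mathrm R_D(h_1)-\tfrac12\mathbb E|L_S(h_1)-L_S(h_2)|\le m\mathrm R_D(h_1)-c\sqrt m.$$

Hence $\mathbb E\Delta\ge ck/\sqrt m$ for some $I$. For that $I$, (1) gives $\Pr(\Delta\ne0)\ge(\mathbb E\Delta)^2/\mathbb E\Delta^2\ge c\sqrt{k/m}$. If $\Delta\ne0$, the two outputs differ on some $U_i$ or some $Z_i$ with $i\in I$. These two events are equally likely, so $\Pr(\Delta\ne0)\le2\delta^{\mathrm{CV}}_{m,k}$. $\square$

## IV. VC Classes under Arbitrary Distributions

From now on ERM is ordered. In this section $\mathcal H$ has VC-dimension $d<\infty$, and

$$\Gamma=d\ln(e+k/d),\qquad M=\min\{k,\mathrm{Ldim}(\mathcal H),\Gamma\},\qquad\Lambda=\min\{\ln|\mathcal H|,\Gamma\}.$$

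Note that $\Lambda\ge d\ln2$. Call an index $i$ *pivotal* for $s$ if $f_{s^i}\ne f_s$, and let $\sigma(s)$ be the number of pivotal indices. We first bound $\delta_{m,k}$ by a truncated square root of $\sigma$, and then bound that quantity using the mistakes of an online predictor.

Part (iii) of the first lemma rests on the familiar comparison between the leave-one-out and training losses of ERM [13].

*Lemma 4.1:*

i. $\delta_{m,k}$ is non-decreasing in $k$, and $\delta_{m,k}\le k\delta_{m,1}$. This holds for every $\mathcal H$.

ii. If $i$ is pivotal for $s$, then $\ell(f_{s^i},z_i)=1$ and $\ell(f_s,z_i)=0$, and these two hypotheses disagree on at most $2\sigma(s)$ entries of $s$.

iii. $\delta_{m,1}\le2\Pr(f_{S^m}\ne f_S)\le C\sqrt{d/m}$.

*Proof:* An ordered ERM is symmetric in the sample, so $1-\delta_{m,k}=\sum_h\mathbb E[\Pr(f_S=h\mid Z_{k+1},\ldots,Z_m)^2]$. This is non-increasing in $k$ by Jensen's inequality. Replacing examples one at a time gives the rest of (i).

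For (ii) let $g=f_{s^i}$ and $g'=f_s$. The ERM ranks $g$ ahead of $g'$ exactly when $L(g)-L(g')$ is at most a fixed threshold, either $0$ or $-1$. Deleting $z_i$ must therefore lower this difference, which proves the first assertion. Deleting any entry on which $g$ errs and $g'$ does not has the same effect, so all such entries are pivotal. Since $L_s(g)\ge L_s(g')$, they make up at least half of the disagreements.

The first inequality in (iii) follows by comparing both outputs with $f_{S^m}$. By (ii) and symmetry,

$$\Pr(f_{S^m}\ne f_S)=\mathbb E[\ell(f_{S^m},Z_m)-\ell(f_S,Z_m)]=\mathbb E\,\mathrm R_D(f_{S^m})-\mathbb EL_S(f_S)/m.$$

By (F1), both terms on the right are within $C\sqrt{d/m}$ of $\inf_h\mathrm R_D(h)$. $\square$

On the Boolean cube, noise sensitivity is controlled by Talagrand's boundary measure, the expected square root of the number of sensitive coordinates [7], [17]. The next lemma is a version of this principle for deletions from a sample.

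*Lemma 4.2:* Let $\phi(t)=\min\{t,\sqrt t\}$. If $k\le m/2$ then $\delta_{m,k}\le8\,\mathbb E\,\phi(k\sigma(S)/m)$.

*Proof:* Let $\chi_1,\ldots,\chi_m$ be independent Bernoulli$(\eta)$ variables, and form $S_\eta$ by replacing $Z_i$ with $U_i$ whenever $\chi_i=1$. Put $Q(\eta)=\Pr(f_{S_\eta}\ne f_S)$ and

$$b_i(h)=\Pr(f_{S_\eta}=h\mid S,\chi_i=0)-\Pr(f_{S_\eta}=h\mid S,\chi_i=1).$$

Differentiation gives $Q'(\eta)=\mathbb E\sum_ib_i(f_S)$. Exchanging $Z_i$ with $U_i$ leaves $S^i$ unchanged, so $\mathbb E\,b_i(f_{S^i})=0$. Therefore

$$Q'(\eta)=\mathbb E\sum_{i\text{ pivotal}}\bigl(b_i(f_S)-b_i(f_{S^i})\bigr).\tag{2}$$

Given $S$, the variables $(\chi_i-\eta)/\sqrt{\eta(1-\eta)}$ are orthonormal. Bessel's inequality for $\mathbf 1[f_{S_\eta}=h]$ yields $\eta(1-\eta)\sum_ib_i(h)^2\le\Pr(f_{S_\eta}=h\mid S)$. Thus $\sum_{i,h}b_i(h)^2\le2/\eta$ for $\eta\le1/2$.

The sum in (2) involves $2\sigma$ distinct entries of the array $(b_i(h))$, each of modulus at most one. By Cauchy–Schwarz, $Q'(\eta)\le\mathbb E\min\{2\sigma,2\sqrt{\sigma/\eta}\}$, and integrating gives $Q(k/m)\le4\,\mathbb E\phi(k\sigma/m)$. Finally, $k$ is a median of $\mathrm{Bin}(m,k/m)$, so Lemma 4.1(i) gives $Q(k/m)\ge\delta_{m,k}/2$. $\square$

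We next record two standard maximal inequalities in the form needed. Here $Du$ and $\hat Du$ denote integrals.

*Lemma 4.3:* Let $\hat D$ be the empirical measure of $n$ examples.

i. If $\lambda>0$ and $u$ ranges over $K$ functions with $|u|\le1/(2\lambda)$, then
$$\mathbb E\max_u\bigl[(D-\hat D)u-\lambda\hat Du^2\bigr]\le\frac{\ln K}{\lambda n}.$$

ii. If $0<\alpha\le1/2$, $0<r\le1$, and $A$ ranges over a union of $K$ countable classes of VC-dimension at most $d$, then
$$\mathbb E\sup_A\bigl[|D(A)-\hat D(A)|-4\alpha\hat D(A)\bigr]\le3\alpha r+C\,\frac{d\ln(e/r)+\ln K}{\alpha n}.$$

*Proof:* Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, the exponential of $\lambda n$ times the bracket in (i) has mean at most $e^{\lambda nDu}(1-\lambda Du)^n\le1$. Summing over $u$ and applying Jensen's inequality proves (i).

For (ii), fix one class and put $\nu=r+C_0(d\ln(e/r)+t)/(\alpha^2n)$. With probability at least $1-e^{-t}$, the bracket is at most $3\alpha\nu$ throughout the class. Indeed, if $\nu\le1$ then (F2) gives $|D-\hat D|\le\alpha(2\hat D+|D-\hat D|+\nu)$ on every set, and we rearrange. If $\nu>1$, then (F2) with parameter $1$ gives $|D-\hat D|\le3\alpha\sqrt\nu\le3\alpha\nu$. Now take a union bound over the classes and integrate over $t$. $\square$

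The following is the central estimate.

*Lemma 4.4:* Suppose $k\ge d$ and $8kM\Lambda\le m$. Let $g=f_{S^m}$, $g'=f_S$ and $\mathscr E=\{g\ne g'\}$. On $\mathscr E$, let $\tau$ be the first index $j$ with $g(X_j)\ne g'(X_j)$. Then

$$\mathbb E\bigl[\mathbf 1_{\mathscr E}\sqrt{\min\{k,\tau\}}\bigr]\le C\sqrt{M\Lambda/m}.$$

*Proof:* The assumptions imply $M\ge d$, $k\le m/5$ and $m-k-1\ge m/2$. We build test functions that separate $g$ from $g'$ at $Z_m$, and then show that they have small norm and generalize.

Use Littlestone's rule if $M=\mathrm{Ldim}(\mathcal H)$, and the one-inclusion rule otherwise. Let $h^{[n]}$ be its output on $X_1,\ldots,X_n$ *labeled by $h$*. With $a_n=\sqrt{n+1}-\sqrt n$, define

$$u_h(z)=\sum_{n=0}^{k-1}a_n\bigl(\ell(h,z)-\ell(h^{[n]},z)\bigr),\qquad h\in\mathcal H.$$

The $a_n$ decrease, so any $j$ of them sum to at most $\sqrt j$. Hence

$$u_h(x,y)^2\le\#\{n<k:h^{[n]}(x)\ne h(x)\}\le k.\tag{3}$$

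On $\mathscr E$, Lemma 4.1(ii) gives

$$u_g(Z_m)-u_{g'}(Z_m)=\sum_{n<k}a_n\bigl(1-\ell(g^{[n]},Z_m)+\ell(g'^{[n]},Z_m)\bigr)\ge\sqrt{\min\{k,\tau\}},$$

because every term is non-negative and $g^{[n]}=g'^{[n]}$ for $n<\tau$. Off $\mathscr E$ the left side is zero.

Let $\hat D$ be the empirical measure of $Z_{k+1},\ldots,Z_{m-1}$. Independence gives $\mathbb Eu_g(Z_m)=\mathbb EDu_g$. Symmetry gives $\mathbb E\hat Du_g=\mathbb Eu_g(Z_{m-1})$ and $\mathbb Eu_{g'}(Z_m)=\mathbb Eu_{g'}(Z_{m-1})$. Therefore

$$\mathbb E\bigl[\mathbf 1_{\mathscr E}\sqrt{\min\{k,\tau\}}\bigr]\le\mathbb E(D-\hat D)u_g+\mathbb E\bigl[u_g(Z_{m-1})-u_{g'}(Z_{m-1})\bigr].\tag{4}$$

Let $\mathscr F$ consist of the events invariant under permutations of $Z_1,\ldots,Z_{m-1}$. Given $\mathscr F$, the hypotheses $g,g'$ are fixed and these examples are exchangeable. So by (3) and (F3), for $h\in\{g,g'\}$,

$$\mathbb E\bigl[u_h(Z_{m-1})^2\mid\mathscr F\bigr]\le\sum_{n<k}\Pr\bigl(h^{[n]}(X_{n+1})\ne h(X_{n+1})\mid\mathscr F\bigr)\le4M.\tag{5}$$

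For the one-inclusion rule the last step uses $\sum_{j\le k}\min\{1,2d/j\}\le\min\{k,4\Gamma\}$.

The integrand in the second term of (4) vanishes off $\mathscr E$, and $\mathscr E\in\mathscr F$. By (5) and Lemma 4.1(iii), that term is at most $4\sqrt M\Pr(\mathscr E)\le C\sqrt{M\Lambda/m}$.

For the first term put $\lambda=\frac12\sqrt{\Lambda/(Mm)}$, so that $\lambda\sqrt k\le1/2$. It suffices to prove

$$\mathbb E(D-\hat D)u_g\le C\lambda M+\frac{C\Lambda}{\lambda m}.\tag{6}$$

We apply Lemma 4.3 conditionally on $Z_1,\ldots,Z_k$, which fixes all the functions $u_h$. By (5), $\mathbb E\hat Du_g^2\le4M$. If $\Lambda=\ln|\mathcal H|$, then (6) follows at once from Lemma 4.3(i).

Suppose instead that $\Lambda=\Gamma$. Let $\tilde h$ be the output of the one-inclusion rule on $X_1,\ldots,X_k$ labeled by $h$, and write

$$u_h=v_h+\sqrt k\,w_h,\qquad w_h=\ell(h,\cdot)-\ell(\tilde h,\cdot),\qquad v_h=\sum_{n<k}a_n\bigl(\ell(\tilde h,\cdot)-\ell(h^{[n]},\cdot)\bigr).$$

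As in (5), $\mathbb E\hat D|w_g|\le2d/k$, and so $\mathbb E\hat Dv_g^2\le8M+4d\le12M$. The function $v_h$ is bounded by $\sqrt k$. It depends only on the labels that $h$ gives to $X_1,\ldots,X_k$, and there are at most $(ek/d)^d\le e^{2\Lambda}$ such labelings. Lemma 4.3(i) gives

$$\mathbb E(D-\hat D)v_g\le12\lambda M+C\Lambda/(\lambda m).$$

For a fixed labeling $\tilde h$ is fixed, so the sets $\{w_h=1\}$ form a class of VC-dimension at most $d$, as do the sets $\{w_h=-1\}$. Lemma 4.3(ii) with $\alpha=\lambda\sqrt k$, $r=d/k$ and $K\le2e^{2\Lambda}$ gives

$$\sqrt k\,\mathbb E(D-\hat D)w_g\le\sqrt k\left(\frac{8\alpha d}k+\frac{6\alpha d}k+\frac{C\Lambda}{\alpha m}\right)\le14\lambda M+\frac{C\Lambda}{\lambda m}.$$

The last two displays prove (6). $\square$

*Theorem 4.5:* For every distribution and all $1\le k\le m$, ordered ERM satisfies

$$\delta_{m,k}\le C\sqrt{kM\Lambda/m}.$$

*Proof:* If $k<d$ then $M=k$, and Lemma 4.1 gives $\delta_{m,k}\le Ck\sqrt{d/m}$, which suffices. If $8kM\Lambda>m$ the bound is trivial. Otherwise Lemmas 4.2 and 4.4 apply. Write $\sigma=\sigma(S)$. Sharing $\phi(k\sigma/m)$ equally among the pivotal indices and using symmetry, we get

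$$\mathbb E\,\phi(k\sigma/m)=m\,\mathbb E\left[\mathbf 1_{\mathscr E}\frac{\phi(k\sigma/m)}\sigma\right]=\sqrt k\;\mathbb E\left[\mathbf 1_{\mathscr E}\sqrt{\min\{k,m/\sigma\}}\right].\tag{7}$$

The variable $\sigma$ is $\mathscr F$-measurable. On $\mathscr E$, Lemma 4.1(ii) gives $\Pr(\tau\le n\mid\mathscr F)\le2n\sigma/(m-1)\le4n\sigma/m$ for $n<m$. Thus $\tau>m/(8\sigma)$ with conditional probability at least $1/2$, and

$$\sqrt{\min\{k,m/\sigma\}}\le6\,\mathbb E\bigl[\sqrt{\min\{k,\tau\}}\mid\mathscr F\bigr]\quad\text{on }\mathscr E.$$

Combining this with (7) and Lemmas 4.2 and 4.4 completes the proof. $\square$

## V. Classes with Many Risk Minimizers

The matching lower bounds come from problems in which every hypothesis minimizes risk. Let $T\sim D^{m-k}$ and $B\sim D^k$ be independent, and let $TB$ be their concatenation. Call $h$ a *rival* for $T$ if, with $r=D(\{(x,y):h(x)\ne f_T(x)\})$,

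$$kr\ge1\qquad\text{and}\qquad L_T(h)-L_T(f_T)\le\tfrac12\sqrt{kr}.$$

*Lemma 5.1:* If $\mathcal H^\star=\mathcal H$, then $\delta_{m,k}\ge\frac12\Pr(f_{TB}\ne f_T)\ge\frac1{32}\Pr(T\text{ has a rival})$.

*Proof:* Condition on $T$ and let $p=\Pr(f_{TB}\ne f_T\mid T)$. For each $h$, the variable $Y=L_B(f_T)-L_B(h)$ is a sum of independent centered $\{-1,0,1\}$-valued terms, so it is symmetric. A hypothesis $h\ne f_T$ can equal $f_{TB}$ only if $Y>0$, which has probability at most $1/2$. Two independent copies of $B$ therefore give the same output with probability at most $\max\{1-p,1/2\}\le1-p/2$. This proves the first inequality.

If $h$ is a rival, then $\mathbb EY^2=kr$ and $\mathbb EY^4\le kr+3(kr)^2\le4(kr)^2$. By symmetry and the Paley–Zygmund inequality, $Y>\frac12\sqrt{kr}$ with probability at least $1/16$. In that event $h$ beats $f_T$ on $TB$. $\square$

*Definition 5.2:* Let $G\subseteq\{-1,1\}^N$. The pair $(\mathcal H,D)$ is a *$(G,d)$-block problem* if there are $d$ disjoint blocks of $N$ inputs such that

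i. the trace of $\mathcal H$ on the blocks is the product $G^d$;

ii. each of these inputs has mass $1/(2dN)$ and a uniformly random label; and

iii. the remaining mass $1/2$ lies on examples that all hypotheses classify correctly.

In such a problem every hypothesis has risk $1/4$, and ERM minimizes the number of errors in each block separately. Put

$$\Phi_\gamma(m,k,d)=\min\left\{1,\ \sqrt{\frac{kd\min\{k,d\}}m}\;\ln^\gamma\left(e+\frac kd\right)\right\}.$$

*Lemma 5.3:* Let $1\le k\le m/2$ and $d\ge1$. Every $(G,d)$-block problem has $\delta_{m,k}\ge c\,\Phi_\gamma(m,k,d)$ in each of the following cases, where $N$ is a suitable function of $m,k,d$ and $\gamma$:

1. $G=\{-1,1\}$ and $\gamma=0$;
2. $G=\mathrm{Sing}_N$ and $\gamma=1/2$;
3. $G=\mathrm{Thr}_N$ and $\gamma=1$.

*Proof:* Put $\kappa=k/d$, $\mu=m/d$ and $\epsilon=k/m$, and let $\kappa_0$ be a sufficiently large absolute constant. The number of examples of $T$ in a given block is $\mathrm{Bin}(m-k,1/(2d))$, with mean in $[\mu/4,\mu/2]$. By concavity, for a random variable $0\le V\le v$ and $q\in[0,1]$,

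$$\mathbb E\bigl[1-(1-q)^V\bigr]\ge\frac{\mathbb EV}{2v}\min\{1,vq\}.\tag{8}$$

Suppose first that $\kappa<\kappa_0$. Take $N=1$, so that the three cases coincide. Call a block *useful* if it contains an example of $B$ and an even number, at most $2\mu$, of examples of $T$. The latter number is even with probability at least $1/2$, and exceeds $2\mu$ with probability at most $1/4$. So the number $V$ of useful blocks satisfies $V\le v:=\min\{k,d\}$ and $\mathbb EV\ge\frac d4(1-e^{-\kappa/2})\ge cv$.

Given all inputs, the labels of $T$ sum to zero in the useful blocks independently, each with probability at least $q=c\min\{1,\mu^{-1/2}\}$. Suppose this happens in some useful block. With conditional probability at least $1/4$, the labels of $B$ in that block have a strict majority against $f_T$, and then $f_{TB}\ne f_T$. By (8) and Lemma 5.1, $\delta_{m,k}\ge c\min\{1,v\sqrt{d/m}\}\ge c\,\Phi_\gamma$.

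Now let $\kappa\ge\kappa_0$. Call a block *typical* if it holds $n\in[\mu/8,\mu]$ examples of $T$. Each block is typical with probability at least $1/2$, and the blocks are independent given their counts. In a typical block we will find an event of conditional probability at least

$$q=c\min\{1,\sqrt\epsilon\,\ln^\gamma\kappa\}\tag{9}$$

on which a rival is obtained by changing $f_T$ in that block alone, however ties are broken. Then (8) with $v=d$ and Lemma 5.1 give $\delta_{m,k}\ge c\min\{1,dq\}\ge c\,\Phi_\gamma$.

*Case 1.* Flipping the prediction in the block has $kr=\kappa/2$. It yields a rival if the sum of the $n$ labels has modulus at most $\sqrt{\kappa/8}$. By (F5) this has probability at least $c\sqrt{\kappa/\mu}=c\sqrt\epsilon$.

*Case 2.* Take $N=\lfloor\sqrt\kappa\rfloor$, so that $\mu/N\ge N$. Let $n_j$ be the number of examples at the $j$th input and $Y_j$ the sum of their labels. Predicting $1$ rather than $-1$ at that input lowers the error count by $Y_j$. By Chernoff's bound, with probability at least $1/2$ all $n_j$ lie in $[\mu/(16N),2\mu/N]$. Condition on such counts, which makes the $Y_j$ independent.

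Let $y=c_1\sqrt{(\mu/N)\ln N}$. For a small absolute $c_1$ and large $\kappa_0$, (F5) gives $\Pr(Y_j\ge y)\ge N^{-1/2}$. So the second largest sum $y'$ is at least $y$ with probability at least $1/2$.

Condition further on the first index $j$ attaining the maximum and on all the other sums, and suppose $y'\ge y$. Then $Y_j$ has its original law conditioned on $Y_j\ge x_0$, for some $x_0\in[y',y'+2]$ of the parity of $n_j$. Under the original law, for attainable $x\ge y$,

$$\frac{\Pr(Y_j=x+2)}{\Pr(Y_j=x)}=\frac{n_j-x}{n_j+x+2}\le e^{-y/n_j}.$$

Put $l=\lfloor\frac14\sqrt{\kappa/N}\rfloor\ge1$. It follows that $Y_j\le x_0+2l-2\le y'+2l$ with conditional probability at least

$$1-e^{-ly/n_j}\ge c\min\{1,\sqrt{\epsilon\ln N}\}.$$

In this event $f_T$ selects an input with the largest sum, and selecting some other input costs at most $2l\le\frac12\sqrt{\kappa/N}$ further errors. This change has $kr=\kappa/N$, so it yields a rival. This proves (9).

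*Case 3.* Take $N=8m^2$. Generate the $n$ inputs as $\lceil NV_i\rceil$ with $V_i$ i.i.d. uniform on $(0,1)$. They are distinct with probability at least $15/16$. The partial sums $W_t$ of the labels, taken in increasing order of $V_i$, form a simple random walk independent of the $V_i$. For distinct inputs, a threshold that predicts $-1$ on exactly the first $t$ of them makes $W_t$ errors, plus a number not depending on $t$.

Extend the walk to all times, and let $\zeta_j$ be its hitting time of $-j$. The increments $\xi_j=\zeta_j-\zeta_{j-1}$ are i.i.d. copies of $\xi$. Let $J=\max\{j:\zeta_j\le n\}$ and $t_j=64j^2/\epsilon$, and define

$$\mathscr G=\{\xi_{J-j+1}\ge t_j\text{ for some }1\le j\le J\}.$$

The event $\{J=i\}$ is invariant under reversal of $\xi_1,\ldots,\xi_i$. Hence $\Pr(\mathscr G)=\Pr(j^*\le J)$, where $j^*$ is the first index with $\xi_j\ge t_j$. Let $j_0=\lfloor\kappa^{1/4}\rfloor$. By independence and (F5),

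$$\Pr(j^*\le j_0)\ge1-\exp\Bigl(-c\sqrt\epsilon\sum_{j\le j_0}1/j\Bigr)\ge c\min\{1,\sqrt\epsilon\ln\kappa\}.$$

Given $j^*=j\le j_0$, we have $\zeta_{j-1}\le j_0t_{j_0}\le64\kappa^{-1/4}\mu\le n/2$. Also $\xi_j>n/2$ has conditional probability at most $C\sqrt{t_j/n}\le C\kappa^{-1/4}\le1/2$. So $j^*\le J$ with conditional probability at least $1/2$, and $\Pr(\mathscr G)\ge c\min\{1,\sqrt\epsilon\ln\kappa\}$.

Fix labels in $\mathscr G$ and a corresponding $j$. The order statistics of the $V_i$ with ranks $\zeta_{J-j}+1$ and $\zeta_J$ are separated by a Beta-distributed gap. Its mean is at least $(t_j-1)/(n+1)\ge t_j/(4\mu)$, and its second moment is at most twice its squared mean. By Paley–Zygmund, with probability at least $1/8-1/16$ the gap is at least $t_j/(8\mu)$ and the inputs are distinct.

In this event every optimal threshold has $t\ge\zeta_J$. A threshold with $t=\zeta_{J-j}$ makes $j$ further errors, and differs from every optimal one across the whole gap. For it,

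$$kr\ge\frac k{2d}\cdot\frac{t_j}{8\mu}=4j^2,$$

so it yields a rival. This proves (9). $\square$

*Theorem 5.4:* Let $m\ge2$, $1\le k\le m$ and $d\ge1$. Up to absolute constant factors, the supremum of $\delta_{m,k}$ over distributions and ordered ERMs is

1. $\Phi_0(m,k,d)$ over spaces with $|\mathcal H|\le2^d$;
2. $\Phi_{1/2}(m,k,d)$ over spaces of Littlestone dimension at most $d$;
3. $\Phi_1(m,k,d)$ over spaces of VC-dimension at most $d$.

*Proof:* The upper bounds follow from Theorem 4.5, since $d\ln(e+k/d)$ increases with $d$. For the lower bounds, Lemma 4.1(i) lets us assume $k\le m/2$. Apply Lemma 5.3 to $G^d$, extended by one input on which all hypotheses agree. The space $\{-1,1\}^d$ has $2^d$ elements. The space $\mathrm{Sing}_N^d$ has Littlestone dimension at most $d$, since predicting $-1$ on unseen block inputs errs at most once per block. The space $\mathrm{Thr}_N^d$ has VC-dimension $d$. $\square$

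## VI. Arbitrary Classes

A lower bound for a subspace need not hold for $\mathcal H$, because the other hypotheses compete in the minimization. We show that a bounded number of examples eliminates them. The proof uses indiscernible sequences and bounded alternation, both tools of model theory [16]. For a finite sequence $A$ of examples let $\mathcal H_A=\{h\in\mathcal H:L_A(h)=0\}$.

*Lemma 6.1:* Let $\mathcal H$ be infinite, with VC-dimension $d<\infty$. There is an integer $a\ge1$ such that for every $N$ there are a sequence $A$ of $a$ examples and $N$ further inputs on which the trace of $\mathcal H_A$ is exactly

i. $\mathrm{Thr}_N$, if $\mathrm{Ldim}(\mathcal H)=\infty$;

ii. $\mathrm{Sing}_N$ or $-\mathrm{Sing}_N$, if $\mathrm{Ldim}(\mathcal H)<\infty$.

*Proof:* By (F4), after exchanging the labels if necessary, $\mathcal H$ contains $\mathrm{Thr}_N$ for all $N$ in case (i), and $\mathrm{Sing}_N$ for all $N$ in case (ii). Subsequences of a witnessing sequence of inputs are again witnesses. Write label vectors as words, with letters $0$ and $1$ standing for $-1$ and $1$.

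Color the subsequences of a long witness by their traces. By Ramsey's theorem there are witnesses of every length in which all subsequences of equal length have the same trace. The resulting lists of traces form an infinite, finitely branching tree. By König's lemma there is a set $\mathcal W$ of words with this property: for every $N$, some witness of length $N$ has trace $\mathcal W\cap\{0,1\}^n$ on each of its subsequences of length $n$, for all $n\le N$. The following then hold.

(a) $\mathcal W$ is closed under deletion of letters.

(b) If $ww'\in\mathcal W$ and $n\ge1$, then $w0^nw'$ or $w1^nw'$ lies in $\mathcal W$. To see this, realize $w$ and $w'$ with $2n$ inputs between them, and keep $n$ of those inputs that receive the same label.

(c) $(01)^{d+1}\notin\mathcal W$, since deleting letters from it produces every word of length $d+1$.

In case (i), call $(i,j)$ *good* if $(01)^i0^n1^n(01)^j\in\mathcal W$ for all $n$. The pair $(0,0)$ is good, and good pairs have $i+j\le d$ by (a) and (c). Choose one with $i+j$ maximal, and put $w=(01)^i$ and $w'=(01)^j$.

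Suppose that $w0^b\,10\,1^bw'\in\mathcal W$ for all $b\ge1$. Apply (b) between the two middle letters. One of the words $w0^b10^{b+1}1^bw'$ and $w0^b1^{b+1}01^bw'$ then lies in $\mathcal W$ for infinitely many $b$. By (a), either $(i+1,j)$ or $(i,j+1)$ is good, a contradiction.

So $w0^b\,10\,1^bw'\notin\mathcal W$ for some $b\ge1$. By (a) and goodness, $w0^b\,v\,1^bw'\in\mathcal W$ exactly when $v$ is non-decreasing. Take $a=|w|+|w'|+2b$ and a witness as above of length $a+N$. Let $A$ consist of its initial inputs labeled $w0^b$ and its final inputs labeled $1^bw'$.

In case (ii), call $i$ good if $(01)^i0^n10^n\in\mathcal W$ for all $n$. Again $0$ is good and there is a largest good $i$. Put $w=(01)^i$, and suppose that $w0^b\,11\,0^b\in\mathcal W$ for all $b\ge1$. By (b), one of $w0^b1^{b+2}0^b$ and $w0^b10^b10^b$ lies in $\mathcal W$ for infinitely many $b$. The first would make $\mathcal H$ contain every $\mathrm{Thr}_N$, contrary to (F4). The second would make $i+1$ good. Hence for some $b\ge1$, $w0^b\,v\,0^b\in\mathcal W$ exactly when $v$ has at most one letter $1$. Define $A$ from the prefix $w0^b$ and the suffix $0^b$. $\square$

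*Theorem 6.2:* Let $\mathcal H$ be a countable hypothesis space with $|\mathcal H|\ge2$, and consider any ordered ERM on $\mathcal H$. If $\mathcal H$ has infinite VC-dimension, then $\sup_D\delta_{m,k}\ge1/2$ for all $1\le k\le m$. Otherwise there are $c_{\mathcal H},C_{\mathcal H}>0$ such that for all $1\le k\le m$,

$$c_{\mathcal H}\min\left\{1,\sqrt{\frac km}\ln^\gamma(ek)\right\}\le\sup_D\delta_{m,k}\le C_{\mathcal H}\min\left\{1,\sqrt{\frac km}\ln^\gamma(ek)\right\},$$

where $\gamma=0$ if $\mathcal H$ is finite, $\gamma=1/2$ if $\mathcal H$ is infinite with $\mathrm{Ldim}(\mathcal H)<\infty$, and $\gamma=1$ if $\mathrm{Ldim}(\mathcal H)=\infty$. In these three cases, $\sup_D\delta_{m,k(m)}\to0$ if and only if $k(m)=o(m/\ln^{2\gamma}m)$.

*Proof:* Suppose the VC-dimension is infinite. Let $D$ be uniform on $N$ shattered inputs, with uniformly random labels. As $N\to\infty$ the sampled inputs are distinct with probability tending to one, and then ERM fits the replacement example $U_1$. But $f_S$ errs on $U_1$ with probability $1/2$. So $\sup_D\delta_{m,1}\ge1/2$, and Lemma 4.1(i) extends this to all $k$.

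Now let the VC-dimension be finite. The upper bounds are instances of Theorem 4.5.

For the lower bounds, first concentrate $D$ on one input where two hypotheses disagree, with a uniformly random label. Ordered ERM only ever returns the first hypothesis predicting $1$ there or the first predicting $-1$. Theorem 3.1 applied to this pair gives $\sup_D\delta_{m,k}\ge c\sqrt{k/m}$. This settles finite $\mathcal H$. For infinite $\mathcal H$ it lets us assume that $m$ exceeds any given constant depending on $\mathcal H$. By Lemma 4.1(i) we may also assume $k\le m/2$.

Take $N$ from Lemma 5.3 with $d=1$, and then $A$ and $N$ inputs from Lemma 6.1. Let $D$ place mass $1/2$ uniformly on $A$, and mass $1/2$ uniformly on the $N$ inputs with uniformly random labels. Up to an exchange of labels, $(\mathcal H_A,D)$ is a block problem with one block. Ordered ERM on $\mathcal H_A$, with the inherited order, therefore changes its output with probability at least $c\,\Phi_\gamma(m,k,1)$.

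Members of $\mathcal H_A$ have risk $1/4$, while all other hypotheses have risk at least $1/4+1/(2a)$. By (F1), $\Pr(f_S\notin\mathcal H_A)\le e^{-c'm}$ for all large $m$, where $c'>0$ and the threshold on $m$ depend only on $\mathcal H$. Whenever $f_S\in\mathcal H_A$, it is also the output of ordered ERM on $\mathcal H_A$. Thus for ERM on $\mathcal H$,

$$\delta_{m,k}\ge c\,\Phi_\gamma(m,k,1)-2e^{-c'm}.$$

Since $\Phi_\gamma(m,k,1)\ge m^{-1/2}$, the last term is negligible for large $m$. As $\ln(e+k)\ge\frac12\ln(ek)$, the lower bound follows.

For the final assertion, both conditions hold along values of $m$ with $k\le\sqrt m$, while $\ln(ek)$ is of order $\ln m$ when $k>\sqrt m$. $\square$
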